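\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\one}{\mathbf{1}}

\title{Aspiration as risk attitude: Exact minimax optimality and the regret tail of a satisficing value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that performs a task only once is exposed to the whole distribution of its regret. We study this distribution for risk-sensitive satisficing ($RS$), the greedy rule based on cumulative reward in excess of an aspiration level, and ask which risk it is sensitive to. We consider $K$-armed Bernoulli bandit problems in which at least $k$ actions have reward probability at least $p$, and count the choices of actions with reward probability at most $q<p$. We prove four propositions. First, every aspiration level makes $RS$ exactly minimax, for all $K$, $k$ and horizons, under an exponential loss whose risk coefficient is an affine function of the level. Second, the minimax loss passes from bounded to exponentially growing when this coefficient crosses $D$, the R\'enyi divergence of order $k/K$ between the two reward laws. Third, $D$ is the optimal tail exponent. At the critical aspiration level, $RS$ ever makes more than $m$ bad choices with probability $O(e^{-Dm})$, and no policy guarantees $o(e^{-Dm})$. Fourth, a mixture of $RS$ values that uses only $p$ attains the optimal exponent for all $k$ and $q$ simultaneously.
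\end{abstract}

\section*{Introduction}

A satisficing agent looks for an action that meets an aspiration level and is content with any such action~\cite{Simon}. In bandit problems, a suitable level changes what can be achieved. Without side information, the expected regret of a consistent policy grows logarithmically or faster~\cite{LR}. With a suitable level, it can remain bounded~\cite{BPR,MHO,FMZ}.

One of the simplest satisficing rules is risk-sensitive satisficing ($RS$)~\cite{TKU}, a close relative of the tug-of-war model~\cite{KAN}. Tamatsukuri and Takahashi~\cite{TT} showed that $RS$ eventually chooses only satisfactory actions. Using a normal approximation, they also bounded its expected regret when the aspiration level separates the best action from the others, and they called any such level optimal. The name of the rule describes its behavior: it favors little-tried actions when unsatisfied and well-tried actions when satisfied. To our knowledge, neither that analysis nor the recent Bayesian interpretation of $RS$~\cite{SKT} asks whether there is a measure of risk that $RS$ minimizes.

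In this paper, we show that there is one for every aspiration level. Choosing the level is the same as choosing a coefficient of risk aversion toward bad choices. For the corresponding loss, $RS$ is exactly minimax at every horizon, and for levels up to 1 it is the only minimax policy apart from tie-breaking.

We then determine how much risk aversion any policy can afford. The answer gives the best possible exponential tail of the regret, which is a R\'enyi divergence whose order is the proportion of good actions. Light regret tails were known to be attainable with side information~\cite{SA,FMZ}, but we know of no earlier determination of the optimal exponent. After the proofs, we check the results in a solvable case, compare them with earlier work, and discuss their limits.

\section*{Methods}

\subsection*{$K$-armed Bandit Problems}

There are $K\ge2$ actions, labeled $1,\dots,K$. The $s$-th choice of action $i$ gives a reward $X_{i,s}\in\{0,1\}$ with mean $p_i$, and all these rewards are independent. We write $A_t$ for the action in step $t$ and $n_i(t)$ for the number of choices of $i$ in the first $t$ steps. A policy may be randomized and may depend on the horizon and on all the parameters below. Only the vector $\mathbf p=(p_1,\dots,p_K)$ is hidden from it.

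Fix $0<q<p<1$ and $1\le k<K$, and put $\rho=k/K$. An action is \emph{good} if $p_i\ge p$ and \emph{bad} if $p_i\le q$. Let $\mathcal C_k$ be the class of all $\mathbf p$ with at least $k$ good actions. The other reward probabilities are arbitrary and may lie between $q$ and $p$. With $I_L$ the set of bad actions, define
\begin{equation}
B_n=\sum_{i\in I_L}n_i(n),\qquad
\Gamma_n=\sum_{i\in I_L}(p-p_i)\,n_i(n)\ \ge\ (p-q)B_n,
\end{equation}
and let $B_\infty,\Gamma_\infty$ be their limits. These are forms of lenient regret~\cite{MM}. If $p$ and $q$ are the highest and second-highest reward probabilities, then $E[\Gamma_n]$ is the ordinary regret studied in~\cite{TT}.

The letter $S$ always denotes a set of $k$ actions. We write $P_S$ and $E_S$ for the \emph{two-level problem} with $p_i=p$ on $S$ and $p_i=q$ elsewhere.

\subsection*{Measure of Risk}

For real $\theta$, the loss from $b$ bad choices is
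\begin{equation}
\ell_\theta(b)=\sum_{m=0}^{b-1}e^{\theta m},
\qquad\text{so that}\qquad
\ell_\theta(1+b)=1+e^\theta\ell_\theta(b). \label{eq:loss}
\end{equation}
For $\theta=0$ this is just $b$. Otherwise, minimizing $E[\ell_\theta(B_n)]$ is equivalent to minimizing the entropic risk $\theta^{-1}\log E[e^{\theta B_n}]$, the standard criterion of risk-sensitive control~\cite{HM}. The agent is risk-averse if $\theta>0$ and risk-seeking if $\theta<0$.

\subsection*{Risk-sensitive Satisficing ($RS$) Value Function}

Let $E_i$ be the mean reward obtained from action $i$, and let the aspiration level $R$ be any real number. The $RS$ value after $t$ steps is
\begin{equation}
z_i(t)=n_i(E_i-R)=\sum_{s=1}^{n_i(t)}(X_{i,s}-R).
\end{equation}
Actions are ranked by their values. Ties are broken by a priority order, drawn uniformly at random before the first step. The top-ranked action is the \emph{leader}, and the $RS$ policy always chooses it.

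\subsection*{Setting of the Aspiration Level}

Let $f_y(r)=y^r(1-y)^{1-r}$ for $r\in\{0,1\}$. We associate a risk coefficient $\theta$ with the level $R$ by
\begin{equation}
\theta=\kappa(R-R_0),\qquad
\kappa=\log\frac{p(1-q)}{q(1-p)},\qquad
R_0=\frac1\kappa\log\frac{1-q}{1-p}. \label{eq:theta}
\end{equation}
For $R\in[0,1]$, this says $\theta=d(R,q)-d(R,p)$, where $d$ is the Bernoulli Kullback--Leibler divergence. Substitution gives
\begin{equation}
f_p(r)=e^\theta f_q(r)\,e^{\kappa(r-R)}. \label{eq:ratio}
\end{equation}
The R\'enyi divergence of order $\rho$ and the \emph{critical aspiration level} are
\begin{equation}
D=-\frac{\log\bigl(p^\rho q^{1-\rho}+(1-p)^\rho(1-q)^{1-\rho}\bigr)}{1-\rho}>0,
\qquad R^*=R_0+\frac D\kappa .
\end{equation}

Define $x\in(q,p)$ by $f_x=e^{(1-\rho)D}f_p^\rho f_q^{1-\rho}$, the geometric mixture familiar from hypothesis testing~\cite{Chernoff}. With $\lambda=e^{(1-\rho)(\theta-D)}$, Eq.~\eqref{eq:ratio} gives
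\begin{equation}
f_p(r)=\lambda f_x(r)e^{\kappa(1-\rho)(r-R)},\qquad
e^\theta f_q(r)=\lambda f_x(r)e^{-\kappa\rho(r-R)}. \label{eq:tilt}
\end{equation}
At $R=R^*$ we have $\lambda=1$. Hence $e^{\kappa(1-\rho)(r-R^*)}$ has mean 1 under $f_x$, and its reciprocal has mean 1 under $f_p$. By the strict Jensen inequality,
\begin{equation}
q<x<R^*<p. \label{eq:order}
\end{equation}

\subsection*{Standard Inequalities}

We use two published inequalities. Ville's inequality says that a nonnegative supermartingale started at 1 ever reaches $h>0$ with probability at most $1/h$ (see~\cite{Robbins}). Hoeffding's inequality~\cite{Hoeffding} says that a sum of $u$ variables in $\{0,1\}$, independent or drawn without replacement, deviates from its mean by at least $y>0$ with probability at most $2e^{-2y^2/u}$.

\section*{Results}

\subsection*{Analysis}

Proposition~\ref{prop:minimax} identifies the risk that $RS$ minimizes, and Proposition~\ref{prop:growth} gives the size of the minimum. Proposition~\ref{prop:tail} determines the optimal tail. Proposition~\ref{prop:mix} removes the need to know $k$ and $q$.

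\subsubsection*{Exact Minimax Optimality}

\begin{prop}[Every Aspiration Level Is Minimax for One Risk Attitude]
\label{prop:minimax}
Let $R$ be real and let $\theta$ be given by Eq.~\eqref{eq:theta}. For every $n\ge1$ and $1\le k<K$,
\begin{equation}
\inf_\pi\sup_{\mathbf p\in\mathcal C_k}E^\pi_{\mathbf p}[\ell_\theta(B_n)]
=\sup_{\mathbf p\in\mathcal C_k}E^{RS}_{\mathbf p}[\ell_\theta(B_n)]
=E_S^{RS}[\ell_\theta(B_n)]=:V_n .
\end{equation}
For every policy $\pi$, the average of $E_S^\pi[\ell_\theta(B_n)]$ over $S$ is at least $V_n$. If $R\le1$, every minimax policy almost surely chooses an action of maximal $RS$ value in each of the $n$ steps.
\end{prop}

Note that the $RS$ policy uses neither $n$ nor $k$. We first prove three claims, in which the priority order is fixed.

We allow the values to start from any vector $z\in\mathbb R^K$. Let $z^{h,r}$ be $z$ with $r-R$ added to coordinate $h$. For a deterministic policy $\pi$, put $J_S^n(\pi)=E_S^\pi[\ell_\theta(B_n)]$. If $\pi$ starts with $h$ and continues with $\pi_r$ after reward $r$, then Eq.~\eqref{eq:loss} gives
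\begin{equation}
J_S^n(\pi)=
\begin{cases}
\sum_r f_p(r)J_S^{n-1}(\pi_r), & h\in S,\\[2pt]
1+\sum_r e^\theta f_q(r)J_S^{n-1}(\pi_r), & h\notin S.
\end{cases}
\label{eq:rec}
\end{equation}
Write $J_S^n(z;h)$ for the loss of the policy that starts from $z$, chooses $h$, and then follows $RS$. Define $J_S^n(z;h,h')$ similarly, with two forced choices. Forced choices update the values as usual.

\begin{claim}
\label{claim:swap}
Let $j\in S$, and let $i$ be the top-ranked action at $z$ among those other than $j$. Then $J_S^n(z;j)\le J_S^n(z;i)$. The inequality is strict if $R\le1$, $i\notin S$, and $i$ is the leader.
\end{claim}

\begin{proof}
We use induction on $n$. For $n=1$, the two sides are $0$ and $\one\{i\notin S\}$. For $n\ge2$, we show that
\begin{equation}
J_S^n(z;j)\le J_S^n(z;j,i)=J_S^n(z;i,j)\le J_S^n(z;i).
\end{equation}

After $j$ is chosen, $i$ still ranks first among the others, so $RS$ next chooses $j$ or $i$. By the induction hypothesis, neither is worse than $i$. Eq.~\eqref{eq:rec} then gives the first inequality.

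The equality holds because the two orders give the same joint law of the values and the number of bad choices after two steps.

After $i$ is chosen, $RS$ next chooses either $j$ or the top-ranked action among the others. By the induction hypothesis, $j$ is no worse than either, which gives the last inequality. Under the additional assumptions, $i$ remains the leader after reward 1. That branch has positive weight in Eq.~\eqref{eq:rec}, so strictness also follows by induction.
\end{proof}

Define
\begin{equation}
w_z(S)=\exp\Bigl(\kappa\sum_{i\in S}z_i\Bigr),\qquad
G_n(z,\pi)=\sum_S w_z(S)J_S^n(\pi).
\end{equation}

\begin{claim}
\label{claim:bayes}
For every $z$, $RS$ started from $z$ minimizes $G_n(z,\cdot)$ among deterministic policies. If $R\le1$, every minimizer always chooses an action of maximal value.
\end{claim}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. If $\pi$ starts with $h$, then Eqs.~\eqref{eq:ratio} and~\eqref{eq:rec} give
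\begin{equation}
G_n(z,\pi)=\sum_{S\not\ni h}w_z(S)
+e^\theta\sum_r f_q(r)\,G_{n-1}(z^{h,r},\pi_r). \label{eq:bellman}
\end{equation}
Thus $\pi$ is best among the policies starting with $h$ exactly when both continuations are optimal. By the induction hypothesis, continuing with $RS$ achieves this. It remains to compare first actions.

Let $i$ be the leader at $z$ and let $j\ne i$. For $e^{\kappa z_j}\le v\le e^{\kappa z_i}$, let $z[v]$ be $z$ with coordinate $j$ replaced by $\kappa^{-1}\log v$. Let $Q_h(v)$ be the minimum of $G_n(z[v],\pi)$ over the policies that start with $h$. At the right endpoint, the weights are invariant under exchanging $i$ and $j$, so $Q_i=Q_j$ there.

For fixed $\pi$, the function $G_n(z[v],\pi)$ is affine in $v$, and there are finitely many policies. Hence $Q_h$ is continuous and piecewise affine. At an interior point where it is differentiable, its slope is that of any minimizing policy. One such policy chooses $h$ and then follows $RS$, starting from $z[v]$. Therefore, outside a finite set,
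\begin{equation}
Q_j'(v)-Q_i'(v)=\frac1v\sum_{S\ni j}w_{z[v]}(S)
\bigl\{J_S^n(z[v];j)-J_S^n(z[v];i)\bigr\}\le0
\end{equation}
by Claim~\ref{claim:swap}. It follows that $Q_j\ge Q_i$ at the left endpoint, so choosing the leader is optimal.

If $R\le1$ and $z_j<z_i$, the derivative is strictly negative, because some $S$ contains $j$ and omits $i$. Starting with $j$ is then strictly worse. Together with Eq.~\eqref{eq:bellman}, this proves the second assertion.
\end{proof}

\begin{claim}
\label{claim:worst}
Let $\mathbf p\in\mathcal C_k$ and let $S$ consist of $k$ good actions. For $RS$ started from $0$, the variable $B_n$ is stochastically no larger under $P_{\mathbf p}$ than under $P_S$.
\end{claim}

\begin{proof}
Let $L_i(s)$ be the pair consisting of $\min_{0\le u\le s}\sum_{t=1}^u(X_{i,t}-R)$ and the priority of $i$. We compare pairs lexicographically. At any time,
\begin{equation}
L_i(n_i-1)>L_j(n_j)\qquad(i\ne j,\ n_i\ge1). \label{eq:minima}
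\end{equation}
Indeed, $i$ was once chosen at the value recorded in $L_i(n_i-1)$. It then outranked $j$, whose value was at least that recorded in $L_j(n_j)$.

Use primes for the two-level problem. Couple the rewards so that $X_{j,s}\ge X'_{j,s}$ for $j\in S$ and $X_{i,s}\le X'_{i,s}$ for $i\in I_L$. Suppose that $B_n>B_n'$. Then some $i\in I_L$ has $n_i>n_i'$. Moreover,
\[
\sum_{j\in S}n_j\le n-B_n<n-B_n'=\sum_{j\in S}n_j',
\]
so some $j\in S$ has $n_j<n_j'$. Applying Eq.~\eqref{eq:minima} to both runs gives the contradiction
\[
L_i(n_i-1)>L_j(n_j)\ge L_j'(n_j'-1)>L_i'(n_i')\ge L_i(n_i-1).
\]
Hence $B_n\le B_n'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Because the priority order is uniform, $E_S^{RS}[\ell_\theta(B_n)]$ does not depend on $S$. Since $\ell_\theta$ is increasing, Claim~\ref{claim:worst} shows that this number $V_n$ is the largest expected loss of $RS$ on $\mathcal C_k$.

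Every policy is a mixture of deterministic ones. Claim~\ref{claim:bayes} with $z=0$ therefore shows that its average loss over $S$ is at least $V_n$. A minimax policy must attain this average, so it is a mixture of minimizers of $G_n(0,\cdot)$. The last assertion now follows from Claim~\ref{claim:bayes}.
\end{proof}

\subsubsection*{The Critical Aspiration Level}

\begin{prop}[Growth of the Minimax Loss]
\label{prop:growth}
Let $R>0$ and $C_R=e^{\kappa k(1-\rho)R}$. There is a constant $c>0$, independent of $n$, such that
\begin{equation}
c\sum_{t=0}^{n-1}e^{(1-\rho)(\theta-D)t}\ \le\ V_n\ \le\
C_R\sum_{t=0}^{n-1}e^{(1-\rho)(\theta-D)t}.
\end{equation}
Thus $V_n$ is bounded if $R<R^*$, of order $n$ if $R=R^*$, and exponential in $n$ if $R>R^*$.
\end{prop}

We need one more claim, which we state generally for later use.

\begin{claim}
\label{claim:band}
Consider a greedy policy whose values start at $0$. Suppose that only the chosen value changes, and that it falls by at most $\delta>0$ in one step. Then the minimum value is always at most $0$, and every non-leader is within $\delta$ of the minimum. Immediately after a change of leader, all the values are within $\delta$ of each other.
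\end{claim}

\begin{proof}
Some non-leader always attains the minimum, so the minimum never increases. For the rest we use induction on time. If the leader is retained, the non-leaders and the minimum do not change. If the leader changes, let $y$ be the new maximum. The former non-leaders lie in $[y-\delta,y]$ by the induction hypothesis. The former leader had value at least $y$, so it now lies in the same interval.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $\tilde P$ be the law under which every action has reward probability $x$. Put
\begin{equation}
\xi_S(t)=\sum_i(\one\{i\in S\}-\rho)\,z_i(t)
=k(1-\rho)\bigl(\bar z_S(t)-\bar z_{S^c}(t)\bigr),
\end{equation}
where the bars denote averages over the indicated sets. Multiplying Eq.~\eqref{eq:tilt} along a history of length $t$ gives, for any policy,
\begin{equation}
e^{\theta B_t}\,\frac{dP_S}{d\tilde P}=\lambda^t e^{\kappa\xi_S(t)}, \label{eq:change}
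\end{equation}
where $B_t$ counts the choices outside $S$. Since $\ell_\theta(B_n)=\sum_{t<n}e^{\theta B_t}\one\{A_{t+1}\notin S\}$, we obtain
\begin{equation}
V_n=\sum_{t<n}\lambda^t\,
\tilde E\bigl[e^{\kappa\xi_S(t)}\one\{A_{t+1}\notin S\}\bigr]. \label{eq:value}
\end{equation}
If the leader is outside $S$, Claim~\ref{claim:band} with $\delta=R$ gives $\xi_S\le k(1-\rho)R$. This proves the upper bound.

For $R<R^*$, the lower bound follows from $\lambda<1$ and $V_n\ge V_1=1-\rho$. Let $R\ge R^*$, so that $R>x$ by Eq.~\eqref{eq:order}. Put $W_t=\max_i z_i(t)-\min_i z_i(t)$, and let $Y_t$ be the reward in step $t$. Claim~\ref{claim:band} gives $W_{t+1}\le\max\{R,\,W_t+Y_{t+1}-R\}$, and hence
\[
W_t\le R+\max_{0\le s\le t}\sum_{u=s+1}^t(Y_u-R).
\]
Under $\tilde P$, the $Y_u$ are independent Bernoulli variables with mean $x$. By time reversal, $W_t$ is stochastically at most $R+H$, where $H$ is the supremum of a random walk with negative drift and is almost surely finite.

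Now use $\xi_S\ge-k(1-\rho)W_t$ and average Eq.~\eqref{eq:value} over $S$. A fraction $1-\rho$ of the sets omit any given action, so the lower bound holds with $c=(1-\rho)E[e^{-\kappa k(1-\rho)(R+H)}]>0$.
\end{proof}

\subsubsection*{Theoretical Analysis of the Regret Tail}

\begin{prop}[Optimal Tail]
\label{prop:tail}
Let $C=C_{R^*}$. There is a constant $c>0$, depending only on $K,k,p,q$, for which the following hold.
\begin{enumerate}
\item[(a)] For $RS$ with $R=R^*$, every $\mathbf p\in\mathcal C_k$, every integer $m\ge0$ and every $y\ge0$,
\[
P_{\mathbf p}(B_\infty>m)\le Ce^{-Dm},\qquad
P_{\mathbf p}(\Gamma_\infty>y)\le Ce^{-D(y-1)/(p-q)}.
\]
\item[(b)] For every policy,
\[
\limsup_{m\to\infty}\ e^{Dm}\max_S P_S(B_\infty>m)\ge c.
\]
\item[(c)] For every integer $m\ge0$ and every policy, including one designed for that $m$,
\[
\max_S P_S(B_\infty>m)\ge c\,(m+1)^{-K/2}e^{-Dm}.
\]
\end{enumerate}
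\end{prop}

Since $\Gamma_n=(p-q)B_n$ in two-level problems, the exponent $D/(p-q)$ for the regret is optimal as well. The proposition also determines the smallest number of bad choices that can be guaranteed with probability $1-\delta$. As $\delta\to0$, it is
\[
D^{-1}\log(1/\delta)+O(\log\log(1/\delta)),
\]
and $RS$ guarantees $D^{-1}\log(1/\delta)+O(1)$ without knowing $\delta$.

\begin{proof}
All the values $z_i$ are computed with $R=R^*$, so $\theta=D$ and $\lambda=1$.

(a) Let $S$ consist of $k$ good actions, and define
\begin{equation}
N_t=\exp\Bigl(\frac{D\,\Gamma_t}{p-q}
+\kappa\rho\sum_{i\in I_L}z_i(t)-\kappa(1-\rho)\sum_{j\in S}z_j(t)\Bigr).
\end{equation}
We check that $N_t$ is a supermartingale. A choice in $S$ with reward $r$ multiplies it by $f_x(r)/f_p(r)$, by Eq.~\eqref{eq:tilt}. This factor decreases in $r$ and has mean 1 under $f_p$, so its mean is at most 1. A choice of $i\in I_L$ multiplies it by a factor of mean $e^{g(p_i)}$, where
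\[
g(u)=D\,\frac{p-u}{p-q}+\log(1-u+ue^{\kappa\rho})-\kappa\rho R^*.
\]
The function $g$ is concave. Eq.~\eqref{eq:tilt} gives $g(q)=0$, and Jensen's inequality gives $g(p)\ge\kappa\rho(p-R^*)>0$. Hence $g\le0$ on $[0,q]$. Other choices leave $N_t$ unchanged.

Suppose that $A_{t+1}$ is bad, and let $\underline z\le0$ be the minimum value at time $t$. No member of $S$ is the leader, and $|I_L|\le K-k$. By Claim~\ref{claim:band},
\[
\rho\sum_{i\in I_L}z_i-(1-\rho)\sum_{j\in S}z_j
\ge\rho(K-k)\underline z-(1-\rho)k(\underline z+R^*)
=-k(1-\rho)R^*.
\]
Thus $N_t\ge C^{-1}e^{D\Gamma_t/(p-q)}$ just before every bad choice. If $B_\infty>m$, one such time has $\Gamma_t\ge(p-q)m$. If $\Gamma_\infty>y$, one such time has $\Gamma_t\ge y-1$. Ville's inequality gives both bounds.

(b) We have $E_S[\ell_D(B_n)]=\sum_{m<n}e^{Dm}P_S(B_n>m)$. By Propositions~\ref{prop:minimax} and~\ref{prop:growth}, every policy satisfies
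\[
\sum_{m<n}e^{Dm}\max_S P_S(B_\infty>m)\ge V_n\ge cn
\]
for all $n$, which proves (b).

(c) By rounding up and changing $c$, it suffices to bound $\max_S P_S(B_\infty\ge m)$ for $m=(K-k)t_0$, where $t_0\ge1$ is an integer. Let $T$ be the first time at which the $K-k$ largest counts sum to $m$. Let $\hat S$ consist of the other $k$ actions, with ties resolved by label, and write $n_i=n_i(T)$.

The counts outside $\hat S$ have average $t_0$, and no count inside $\hat S$ exceeds any count outside it. Hence every term of
\[
\sigma:=\sum_{j\in\hat S}(t_0-n_j)=Kt_0-T
\]
is nonnegative, and every count is at least $t_0-\sigma$. The deviations $n_i-t_0$ outside $\hat S$ sum to zero, so
\begin{equation}
|n_i-t_0|\le K\sigma\qquad\text{for all }i. \label{eq:balance}
\end{equation}
The stopping time $T$ is at most $Kt_0$, so Eq.~\eqref{eq:change} applies at $T$ and gives
\begin{equation}
\sum_S P_S(B_\infty\ge m)\ge\sum_S P_S(\hat S=S)
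=e^{-Dm}\,\tilde E\bigl[e^{\kappa\xi_{\hat S}(T)}\bigr]. \label{eq:stopped}
\end{equation}

Put $U_i(s)=\sum_{u\le s}(X_{i,u}-x)$ and $\epsilon=(R^*-x)(1-\rho)/K^2>0$. For a constant $\gamma>0$ chosen below, let $\mathcal E$ be the event that
\begin{equation}
|U_i(s)|\le1+\gamma+\epsilon|s-t_0|
\qquad\text{for all $i$ and all $s\ge0$}. \label{eq:cone}
\end{equation}
We have $z_i=U_i(n_i)-(R^*-x)n_i$ and $\sum_i(\one\{i\in\hat S\}-\rho)n_i=-(1-\rho)\sigma$. On $\mathcal E$, Eq.~\eqref{eq:balance} therefore yields
\[
\xi_{\hat S}(T)\ge(R^*-x)(1-\rho)\sigma-K(1+\gamma+\epsilon K\sigma)=-K(1+\gamma),
\]
whatever the policy does.

It remains to show that $\tilde P(\mathcal E)$ is at least a constant times $t_0^{-K/2}$. For one action, condition on exactly $\lfloor xt_0\rfloor$ successes among its first $t_0$ rewards. By Stirling's formula, this has probability at least $c_1t_0^{-1/2}$, with $c_1>0$ depending only on $x$.

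Under this condition, $|U_i(t_0)|\le1$ and every $U_i(s)$ has mean in $[-1,1]$. Its deviation from that mean is, up to sign, a centered sum of $u=|s-t_0|$ rewards. These are independent if $s>t_0$ and drawn without replacement if $s<t_0$. By Hoeffding's inequality, the conditional probability that this action violates Eq.~\eqref{eq:cone} is at most
\[
4\sum_{u\ge1}e^{-2(\gamma+\epsilon u)^2/u}
\le4e^{-4\gamma\epsilon}\sum_{u\ge1}e^{-2\epsilon^2u}.
\]
Choose $\gamma$ so that this is at most $1/2$. Independence across actions gives $\tilde P(\mathcal E)\ge(c_1/2)^Kt_0^{-K/2}$. Substituting into Eq.~\eqref{eq:stopped} and dividing by $\binom Kk$ proves (c).
\end{proof}

\subsubsection*{When Only the Target $p$ Is Known}

The level $R^*$ depends on $k$ and $q$. We remove this dependence by the method of mixtures~\cite{Robbins}. For $0<y<p$, let
\begin{equation}
\Lambda_i(y)=\prod_{s\le n_i}\frac{f_y(X_{i,s})}{f_p(X_{i,s})},\qquad
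M_i=\frac1p\int_0^p\Lambda_i(y)\,dy.
\end{equation}
We have $\Lambda_i(y)=e^{-\eta_y n_i(E_i-R_y)}$, where $\eta_y=\log\frac{p(1-y)}{y(1-p)}$ and $R_y=\eta_y^{-1}\log\frac{1-y}{1-p}$. Thus $-\log M_i$ is a soft minimum of rescaled $RS$ values over the aspiration levels in $(0,p)$. We call the greedy policy for $-\log M_i$ \emph{mixed $RS$}.

\begin{prop}[Simultaneous Optimality of Mixed $RS$]
\label{prop:mix}
For every $q\in(0,p)$, $1\le k<K$, $\mathbf p\in\mathcal C_k$ and integer $m\ge0$, mixed $RS$ satisfies
\begin{equation}
P_{\mathbf p}(B_\infty>m)\le\Bigl(\frac{e(m+1)}{1-p}\Bigr)^k e^{-Dm}.
\end{equation}
\end{prop}

\begin{proof}
Fix $q$ and $k$, and let $S$ consist of $k$ good actions. For the analysis only, compute $z_i$ with $R^*$. By Eq.~\eqref{eq:tilt}, $\Lambda_i(x)=e^{-\kappa(1-\rho)z_i}$. Define
\[
N_t=\exp\Bigl(DB_t+\kappa\rho\sum_{i\in I_L}z_i(t)\Bigr)\prod_{j\in S}M_j(t).
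\]
Each ratio $f_y/f_p$ with $y<p$ has mean at most 1 under a good action. By Eq.~\eqref{eq:tilt}, the factor $e^{D+\kappa\rho(r-R^*)}$ equals $f_x(r)/f_q(r)$, which has mean at most 1 under a bad action. Hence $N_t$ is a supermartingale started at 1.

We bound $M_i$ by a standard shrinking argument~\cite{BK}. Put $u=1/(n_i+1)$. The interval $[(1-u)x,\,(1-u)x+up]$ lies in $[0,p]$, and $f_y\ge(1-u)f_x$ on it. Therefore
\begin{equation}
M_i\ge u(1-u)^{n_i}\Lambda_i(x)\ge\frac{\Lambda_i(x)}{e(n_i+1)}. \label{eq:shrink}
\end{equation}

If $B_\infty>m$, there is a time $t$ at which $B_t=m$ and $A_{t+1}$ is bad. Let $\bar M=\max_iM_i$ at that time. The value $-\log M_i$ falls by at most $-\log(1-p)$ in one step. Claim~\ref{claim:band} thus gives $\bar M\ge1$ and $M_j\ge(1-p)\bar M$ for $j\in S$. For $i\in I_L$, Eq.~\eqref{eq:shrink} gives
\[
e^{\kappa\rho z_i}=\Lambda_i(x)^{-k/(K-k)}\ge\bigl(e(m+1)\bar M\bigr)^{-k/(K-k)}.
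\]
The right side is at most 1, and there are at most $K-k$ bad actions. Hence
\[
N_t\ge e^{Dm}\bigl(e(m+1)\bar M\bigr)^{-k}\bigl((1-p)\bar M\bigr)^k.
\]
The powers of $\bar M$ cancel, and Ville's inequality completes the proof.
\end{proof}

\subsubsection*{Verification in a Solvable Case}

Let $R=1/2$, $k=1$ and $q<1/2<p$. In a two-level problem, $RS$ cycles through the actions in priority order and keeps each until its value has fallen by $1/2$. The good action completes such a descent with probability $\alpha=(1-p)/p$. The descent time $\tau$ of a bad action has generating function
\[
E[s^\tau]=\frac{1-\sqrt{1-4q(1-q)s^2}}{2qs}.
\]
At $s=e^\theta=\sqrt{p(1-p)/(q(1-q))}$, this equals $\beta=\alpha e^{\kappa/2}$. Summing over the number of completed cycles and the position of the good action gives
\begin{equation}
E_S[e^{\theta B_\infty}]=\frac{1-\alpha}{1-\alpha\beta^{K-1}}\cdot\frac1K\sum_{j=0}^{K-1}\beta^j
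\end{equation}
if $\alpha\beta^{K-1}<1$, and infinity otherwise. With $u=e^{\kappa(1-\rho)/2}>1$, we have $\alpha\beta^{K-1}=(\alpha u)^K$ and $\lambda=p/u+(1-p)u$. Both are below 1 exactly when $u<1/\alpha$, in agreement with Proposition~\ref{prop:growth}.

For example, take $K=2$ and $(p,q)=(0.6,0.4)$. The midpoint $R=0.5$ has $\theta=0$ and is best for the expected regret. For the tail, $D=-\log0.96$ and $R^*\approx0.550$. At the midpoint, a bad action that is tried first is kept as long as its value is nonnegative. Counting Dyck paths shows that this lasts $2j$ steps with probability at least $\frac1{j+1}\binom{2j}{j}0.24^j=e^{-Dj-o(j)}$. The tail exponent at the midpoint is therefore at most $D/2$. Raising the level from $0.5$ to $R^*$ at least doubles it.

\subsection*{Comparison with Earlier Results}

\subsubsection*{Exact Optimality of Myopic Policies}

At $R=R_0$, $RS$ chooses the action with the highest likelihood ratio. Feldman~\cite{Feldman} proved that this myopic rule maximizes the expected reward for two actions with known reward laws in unknown order. Rodman~\cite{Rodman} extended the result to many-armed models. Banks and Sundaram~\cite{BS} treated independent two-type actions under geometric discounting, and Kobzar and Kohn~\cite{KK} analyzed the minimax regret of the symmetric two-armed problem. The risk-neutral case of Claim~\ref{claim:bayes} belongs to this line of work, and we do not count it as a contribution.

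Exchanging two choices and varying an unnormalized prior weight are ideas of Feldman and Rodman. Weighting a posterior by the exponential of the accumulated cost is standard in partially observed risk-sensitive control~\cite{JBE}. Index policies for exponential utility are also known for independent, fully observed Markov arms~\cite{DPR}. What Proposition~\ref{prop:minimax} adds is the correspondence between all aspiration levels and all risk coefficients, with exact finite-horizon minimaxity over the composite class $\mathcal C_k$.

Chen, Lin and Zhang~\cite{CLZ} showed for two Bernoulli actions that the same myopic rule is optimal for every increasing utility of the total reward. An attitude toward risk in the reward thus leaves the optimal rule unchanged. By Eq.~\eqref{eq:theta}, an attitude toward risk in the regret shifts its aspiration level.

\subsubsection*{Existing Results on Regret Tails}

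The bounds in~\cite{BPR,MHO,TT} concern expectations. Without side information, asymptotically efficient policies have heavy regret tails~\cite{FG,PA}. Salomon and Audibert~\cite{SA} showed that knowing the best mean allows much better concentration. They used a likelihood-based policy, and mixed $RS$ is of the same kind. Feng, Ma and Zhu~\cite{FMZ} combined bounded expected satisficing regret with light tails, in classes of problems far more general than ours. As far as we know, none of these works identifies the optimal exponential rate when a target is known. For $\mathcal C_k$, Proposition~\ref{prop:tail} gives that rate and shows that the $O(e^{-Dm})$ bound of $RS$ cannot be replaced by $o(e^{-Dm})$.

\section*{Discussion}

We have shown that the aspiration level of $RS$ is a risk coefficient measured in different units. The level $R_0$ is risk-neutral, higher levels are risk-averse, and lower levels are risk-seeking. At $R^*$, $RS$ has the optimal tail exponent. For any greater risk aversion, the worst-case entropic risk of every policy grows linearly in time.

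Tamatsukuri and Takahashi~\cite{TT} remarked that the performance of satisficing is governed by the proportion of satisfactory actions. Our results give this remark an exact form, since $D$ and $R^*$ depend on $K$ and $k$ only through $\rho$. When good actions are rare, $D\sim\rho\,d(q,p)$ and $R^*$ approaches $R_0$. When nearly all actions are good, $D$ approaches $d(p,q)$ and $R^*$ approaches $p$.

Mixed $RS$ does not need $k$ or $q$, but some knowledge of $p$ is necessary, by a change of measure like those in~\cite{SA,FG}. Let $K=2$, and suppose that a policy has bounded expected regret on $(p',q)$, where $q<p'<1$. For some $b$, it then chooses action 2 at most $b$ times with positive probability. On that event, the law of large numbers shows that the likelihood ratio of $(q,p)$ to $(p',q)$ over $m+b$ steps is $e^{-m\,d(p',q)+o(m)}$. Its tail exponent on $(q,p)$ is therefore at most $d(p',q)$, which tends to zero as $p'$ decreases to $q$.

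Two questions remain open. Our optimality statements are minimax, and we do not know the best exponent for a given problem with three or more distinct reward probabilities known up to order. For a policy tuned to a single $m$, Proposition~\ref{prop:tail} also leaves the exact polynomial prefactor undetermined.

\end{document}
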